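# Doob's Theorem Given the Sample Mean: Critical Moments and the Golden Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract:** Doob's theorem makes the posterior mean almost surely consistent at prior-almost every parameter. We ask whether this survives when the posterior is conditioned only on the sample mean $T_n$ of i.i.d. observations with mean $\theta$. Assume that the prior has a finite mean and that the observations have uniformly bounded centred moments of order $p>1$. For a non-degenerate prior on the line with packing dimension $D$, we show that the critical order for almost sure convergence of $E[\theta|T_n]$ in all such models is
$$\tfrac12\left(1+D+\sqrt{4+(1-D)^2}\right).$$
This is the golden ratio for discrete priors and $2$ for priors with a density. If the prior has bounded support and the observations have densities uniformly bounded below on intervals of a fixed length, then any $p>3/2$ suffices. For $p<3/2$, convergence can fail in a smooth location model with a spike-and-slab prior. Under bounded fourth moments the almost sure error is $O(\sqrt{\log n/n})$, with a constant that is best possible over that class of models.

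**Keywords:** almost sure consistency, conditional mean estimation, packing dimension, summary statistic

**JEL Classification:** C11, C13

## 1 Introduction

Bayesian point estimates are often computed from a summary statistic $T_n$ instead of the full sample. Cheng, Gao and Phillips (2016) studied the resulting conditional mean $E[\theta|T_n]$ and its simulated version $\hat\theta_{mn}$. They asked how $E[\theta|T_{500}]$ compares with $E[\theta|T_{10,000}]$, and gave limit theorems in probability and in distribution. Their formula for the conditional density is that of the full-data posterior, which is appropriate when $T_n$ is sufficient.

Taken literally, their comparison concerns a single growing data set. This suggests a different question: *does $E[\theta|T_n]$ converge along almost every sample path when $T_n$ is not sufficient?*

We study the basic case in which the observations are i.i.d. with mean $\theta$ and $T_n$ is their average. If the observations are integrable under the joint law, then $T_n\to\theta$ almost surely, and
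$$E\big|E[\theta|T_n]-\theta\big|\le 2E|T_n-\theta|\to0. \tag{1.1}$$
The full-data posterior mean is a martingale and converges almost surely as well (Doob (1949); see Miller (2018)). However, the $\sigma$-fields $\sigma(T_n)$ are not nested, so the martingale argument does not apply to $E[\theta|T_n]$. We shall see that its conclusion can fail.

There is a substantial literature on posteriors given a statistic. Doksum and Lo (1990) obtained consistency and asymptotic normality given a robust estimator of location. Clarke and Ghosh (1995) proved asymptotic normality in an $L^1$ sense given the sample mean. Marin, Pillai, Robert and Rousseau (2014) gave conditions under which Bayes factors based on summaries are consistent in probability. Frazier, Martin, Robert and Rousseau (2018) and Li and Fearnhead (2018) derived limit theory for approximate Bayesian computation, including its posterior mean. We know of no earlier sharp condition for almost sure convergence given an insufficient statistic.

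Our contributions are as follows.

(i) For every non-degenerate prior on the line with a finite mean, we find the critical moment order for almost sure convergence over all models. Below it, a suitable model makes the posterior return infinitely often to a prescribed wrong set.

(ii) For boundedly supported priors and uniformly minorised densities, we show that the worst-case critical order is $3/2$.

(iii) Under bounded fourth moments we find the worst-case almost sure rate and its constant. The law of the iterated logarithm can fail for $E[\theta|T_n]$ even with bounded observations.

Section 2 defines the estimators, Section 3 states the results, and Section 4 gives two examples. Section 5 concludes, and the proofs are in the Appendix.

## 2 Conditional mean estimation

Let $\theta$ have prior $\Pi$ on $\mathbb R^d$. Given $\theta$, let $x_1,x_2,\dots$ be i.i.d. with a law $P_\theta$ that has mean $\theta$ and is measurable in $\theta$. We call the family $(P_\theta)$ a *model*. Put $S_n=x_1+\dots+x_n$ and $T_n=S_n/n$. We write $\mathbb P$ for the joint law and $\mathbb P_\theta$ for the law of the data given $\theta$.

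Let $\Pi(\cdot|T_n)$ be the conditional law of $\theta$ given $T_n$. The conditional mean estimator and its simulated version are
$$E[\theta|T_n]=\int\theta\,\Pi(d\theta|T_n),\qquad \hat\theta_{mn}=\frac1m\sum_{j=1}^m\theta_{jn}.$$
Here $m=m_n\ge1$ is any deterministic sequence. Given $\theta$ and all the data, each $\theta_{jn}$ has law $\Pi(\cdot|T_n)$. The draws may be arbitrarily dependent.

We say that the posterior is *strongly consistent at* $\theta_0$ if
$$\int|\theta-\theta_0|\,\Pi(d\theta|T_n)\to0\qquad \mathbb P_{\theta_0}\text{-a.s.} \tag{2.1}$$
This implies $E[\theta|T_n]\to\theta_0$ almost surely. Statements about $\Pi$-almost every $\theta_0$ do not depend on the version of the conditional law.

## 3 Asymptotic properties

Let $B(\theta,r)$ denote a closed ball. The upper and lower local dimensions of the prior are
$$\overline D(\theta)=\limsup_{r\downarrow0}\frac{\log\Pi(B(\theta,r))}{\log r},\qquad \underline D(\theta)=\liminf_{r\downarrow0}\frac{\log\Pi(B(\theta,r))}{\log r}.$$
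On the line they lie in $[0,1]$ almost everywhere. They equal $0$ at atoms, and $1$ almost everywhere for the absolutely continuous part of $\Pi$. The essential supremum of $\overline D$ is the (upper) packing dimension of $\Pi$; see Falconer (1997, Chapter 10).

Define the increasing functions
$$\alpha(p)=p-\frac1{p-1},\qquad \beta(p)=p+\frac12-\frac1{2(p-1)},\qquad p>1.$$
With $\varphi=(1+\sqrt5)/2$, we have $\alpha(\varphi)=0$, $\alpha(2)=1$ and $\beta(3/2)=1$.

**Assumption 1($p$).** $\int|\theta|\,\Pi(d\theta)<\infty$, and $E_\theta|x_1-\theta|^p\le C_0(1+|\theta|)^p$ for some $C_0$ and all $\theta$.

**Assumption 2.** $d=1$ and $\theta$ ranges over a bounded set. There are $c_0,h_0>0$ and a measurable map $\theta\mapsto t_\theta$ such that $P_\theta$ has a density that is at least $c_0$ on $[t_\theta,t_\theta+h_0]$.

Neither assumption requires continuity in $\theta$. Assumption 1 is slightly weaker than a uniform moment bound, and all our counterexamples satisfy the uniform bound. Assumption 2 is used only in Theorem 3.

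**Theorem 1.** *Let $d\ge1$ and let Assumption 1($p$) hold.*

*(i) If $p\geq2$, the posterior is strongly consistent at $\Pi$-almost every $\theta_0$.*

*(ii) If $\varphi\le p<2$, it is strongly consistent at $\Pi$-almost every $\theta_0$ such that*
$$\liminf_{r\downarrow0}r^{-\alpha(p)}\,\Pi(B(\theta_0,r))>0. \tag{3.1}$$

*In both cases, $\hat\theta_{mn}\to\theta_0$ almost surely for $\Pi$-almost every such $\theta_0$.*

Condition (3.1) holds at every atom, and whenever $\overline D(\theta_0)<\alpha(p)$. Part (i) is a short consequence of the complete convergence theorem of Hsu and Robbins (1947). Part (ii) applies where complete convergence may fail. The next result shows that the exponent $\alpha(p)$ is sharp, and that finite variance is the right condition for priors with a density.

**Theorem 2.** *Let $\Pi$ be any prior on $\mathbb R$ with a finite mean, and let $U$ be a Borel set with $\Pi(U)>0$. Let $1<p<2$ and $\alpha(p)<s\le1$. There is a model with $\sup_\theta E_\theta|x_1-\theta|^p<\infty$ such that, for $\Pi$-almost every $\theta_0\notin U$ with $\overline D(\theta_0)\ge s$,*
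$$\liminf_{n\to\infty}\int_{U^c}(1+|\theta|)\,\Pi(d\theta|T_n)=0\qquad\mathbb P_{\theta_0}\text{-a.s.} \tag{3.2}$$
*In particular, $\limsup_n\Pi(U|T_n)=1$. If $U$ is a bounded interval, both $E[\theta|T_n]$ and $\hat\theta_{mn}$ almost surely have a limit point in its closure.*

**Corollary 1.** *Let $\Pi$ be a prior on $\mathbb R$ with a finite mean and packing dimension $D$, and suppose that it is not a point mass. Put*
$$p^*(D)=\tfrac12\left(1+D+\sqrt{4+(1-D)^2}\right).$$
*If $p>p^*(D)$, then $E[\theta|T_n]\to\theta$ $\mathbb P$-almost surely in every model satisfying Assumption 1($p$). If $1<p<p^*(D)$, convergence fails with positive probability in some such model. At $p=p^*(D)$, convergence holds if $\Pi$ is discrete or $D=1$.*

The models in Theorem 2 are discrete and exploit arithmetic coincidences. Densities lower the critical order but do not remove the phenomenon.

**Theorem 3.** *(i) Let Assumptions 1($p$) and 2 hold with $1<p<2$. The posterior is strongly consistent at $\Pi$-almost every $\theta_0$ with $\overline D(\theta_0)<\beta(p)$. If $p>3/2$, this covers $\Pi$-almost every $\theta_0$.*

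*(ii) Let $\Pi$ be a boundedly supported prior on $\mathbb R$ with an atom at $0$. Let $1<p<3/2$ and $\beta(p)<s\le1$. There is a model satisfying Assumptions 1($p$) and 2 such that*
$$\limsup_{n\to\infty}\Pi(\{0\}|T_n)=1\qquad\mathbb P_{\theta_0}\text{-a.s.} \tag{3.3}$$
*for $\Pi$-almost every $\theta_0\ne0$ with $\underline D(\theta_0)\ge s$.*

*(iii) If, in (ii), $\Pi$ has a bounded density away from its atom, the model can be taken to be a location family with a positive $C^\infty$ density. Then (3.3) holds for every $\theta_0\neq0$.*

For boundedly supported priors on the line, the critical orders are therefore as follows.

| Prior | All models | Under Assumption 2 |
|---|---|---|
| Discrete, at least two atoms | $(1+\sqrt5)/2$ | $(1+\sqrt{17})/4$ |
| One atom plus a density | $2$ | $3/2$ |
| Density | $2$ | at most $3/2$ |

Our last result concerns rates.

**Theorem 4.** *Let $d=1$, $\sigma^2=\sup_\theta\operatorname{Var}_\theta(x_1)$ and*
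$$\Lambda(\theta_0)=\limsup_{n\to\infty}\sqrt{n/\log n}\;\big|E[\theta|T_n]-\theta_0\big|.$$

*(i) If $\Pi$ has a finite mean and $\sup_\theta E_\theta|x_1-\theta|^4<\infty$, then $\Lambda(\theta_0)\le\sqrt2\,\sigma$ almost surely for $\Pi$-almost every $\theta_0$.*

*(ii) Let $\Pi$ be uniform on $[0,1]$ and $0<\epsilon<1/2$. There is a model with observations in $[-1/2,3/2]$ and $\sigma^2\le1/4+\epsilon$ such that, for $\theta_0$ outside a set of measure at most $\epsilon$,*
$$\Lambda(\theta_0)\ge\sqrt{2(1-\epsilon)\theta_0(1-\theta_0)}\qquad\mathbb P_{\theta_0}\text{-a.s.}$$

Taking $\epsilon$ small and $\theta_0$ near $1/2$ shows that the constant $\sqrt2$ cannot be lowered. The sample mean itself has error $O(\sqrt{\log\log n/n})$, so conditioning on it can worsen its almost sure rate. The rate in Theorem 4 is the one known for row means of independent arrays (Hu and Weber (1992)), although here there is only one sample path.

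## 4 Examples

**Example 1.** Let $\theta$ be uniform on $\{0,1\}$. Let $Z$ be integer-valued with $P(Z=j)\propto(1+|j|)^{-1-\gamma}$, where $1<\gamma<2$. Let $W$ be independent of $Z$ and uniform on $\{\pm\sqrt2,\pm\sqrt3\}$. Set
$$x=Z+W\ \text{ if }\theta=0,\qquad x=1+Z\ \text{ if }\theta=1.$$
A single observation reveals $\theta$.

Suppose that $\theta=0$. The sum $S_n$ is an integer exactly when the planar simple random walk encoded by the $W_i$ is at the origin. This has probability $O(1/n)$, and by Pólya's theorem it happens infinitely often. At such times $S_n=z=o(n)$. The local limit theorem and (A.4) below give
$$\mathbb P_0(S_n=z)\le Cn^{-1-1/\gamma},\qquad \mathbb P_1(S_n=z)\ge cn^{-\gamma}.$$
The Bayes factor for the false value is thus at least a constant times $n^{1+1/\gamma-\gamma}$, and this exponent vanishes at the golden ratio.

Hence $\limsup_n E[\theta|T_n]$ equals $1$ for $\gamma<\varphi$ and is positive for $\gamma=\varphi$. By Theorem 1 it is $0$ for $\gamma>\varphi$. In particular, the moment of order $\varphi$ in Theorem 1 cannot be replaced by a tail bound of that order.

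**Example 2.** Consider testing $\theta=0$ in the location model of Theorem 3(iii), with an equal mixture of $\delta_0$ and the uniform law on $[-1,1]$ as prior. For every $\theta_0\ne0$, an investigator who monitors $\Pi(\{0\}|T_n)$ will almost surely see it exceed $0.99$ infinitely often. Yet by (1.1), the conditional mean is consistent in probability. Conditioning on the sample mean thus permits reasoning to a foregone conclusion, in the phrase of Kadane, Schervish and Seidenfeld (1996), with a proper prior and a correct model.

## 5 Conclusions

Given only the sample mean, the validity of Doob's theorem depends on both the tails of the observations and the dimension of the prior. A false parameter value can explain the observed mean by one large observation. This explanation rarely wins at a given sample size, but it may win at infinitely many.

We have not settled the endpoint $p=p^*(D)$ for general singular priors, or the endpoints in Theorem 3. The exact critical order under Assumption 2 for atomless priors also remains open.

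## Appendix

Throughout, $N$ ranges over powers of $2$ unless stated otherwise, and $c,C$ are positive constants that may change from line to line. Besides the classical inequalities and strong laws, we use the following results for i.i.d. centred real variables $\xi_i$.

**(F1)** (Marcinkiewicz–Zygmund.) If $E|\xi_1|^p<\infty$ with $1<p<2$, then $\sum_{i\le n}\xi_i=o(n^{1/p})$ almost surely.

**(F2)** (Fuk and Nagaev (1971).) If $E\xi_1^2\le v$ and $u>0$, then
$$P\Big(\Big|\sum_{i\le n}\xi_i\Big|\ge u\Big)\le nP(|\xi_1|\ge u/2)+2e^2\Big(1+\frac{u^2}{2nv}\Big)^{-2}.$$

**(F3)** (Einmahl and Li (2008).) If $E\xi_1^2\le v$ and $u,\eta>0$, then
$$P\Big(\Big|\sum_{i\le n}\xi_i\Big|\ge2\sqrt{nv}+u\Big)\le e^{-u^2/((2+\eta)nv)}+C_\eta\, nE\xi_1^4/u^4.$$

**(F4)** (Gnedenko and Kolmogorov (1954, §50).) Let $\xi_1$ be symmetric and integer-valued with $P(\xi_1=j)\sim c|j|^{-1-\gamma}$, where $1<\gamma<2$. Then $\sup_jP(\sum_{i\le n}\xi_i=j)\le Cn^{-1/\gamma}$, and $n^{1/\gamma}P(\sum_{i\le n}\xi_i=0)$ has a positive limit.

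**(F5)** (Gut (2009, Chapter 3).) For a random walk with finite positive mean, the overshoots over levels tending to infinity are tight.

### Proof of Theorem 1

The first lemma is a quantitative form of the theorems of Hsu and Robbins (1947) and Baum and Katz (1965).

**Lemma 1.** *Let $\xi_i$ be i.i.d. and centred in $\mathbb R^d$, and let $t>0$. For $1<p<2$,*
$$\sum_NN^{p-1}P\Big(\max_{n\le3N}\Big|\sum_{i\le n}\xi_i\Big|>Nt\Big)\le C\,E|\xi_1|^p/t^p .$$
*Also, $\sum_{n\geq 1}P(|\sum_{i\le n}\xi_i|>nt)\le C\,E|\xi_1|^2/t^2$. The constants depend only on $p$ and $d$.*

*Proof.* By scaling take $t=1$. Split each $\xi_i$ at level $N$ and centre both parts. Kolmogorov's and Markov's inequalities bound the first probability by
$$12N^{-1}E|\xi_1|^21\{|\xi_1|\le N\}+12E|\xi_1|1\{|\xi_1|>N\}.$$
Multiply by $N^{p-1}$ and sum the two geometric series inside the expectations. For the second claim, apply (F2) to each coordinate and sum over $n$. ∎

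Put $r_N=N^{1/p-1}$ if $p<2$, and $r_N=1$ if $p=2$. For a bounded set $K$, let $K_N$ be its closed $r_N$-neighbourhood. For $\delta>0$ define
$$A_N=\sum_{n=N}^{3N}E\big[|\theta-T_n|\,1\{|\theta-T_n|>\delta,\ T_n\in K_N\}\big].$$

**Lemma 2.** *Let Assumption 1($p$) hold. If $p=2$, then $\sum_NA_N<\infty$. If $1<p<2$ and $K$ can be covered by $Cr^{-s}$ balls of radius $r$ for every $r\le1$, where $s\ge0$, then*
$$\sum_NN^{(\alpha(p)-s)(1-1/p)}A_N<\infty. \tag{A.1}$$

*Proof.* Put $w=1+|\theta|$. On the event in the definition of $A_N$ we have $c_1w<|\theta-T_n|\le Cw$, where $c_1>0$ depends only on $K$ and $\delta$. For $p=2$, Lemma 1 then gives $\sum_NA_N\le C\,Ew<\infty$.

Let $p<2$, and take $N$ so large that $2r_N\le c_1/2$. Cover $K_N$ by $Cr_N^{-s}$ balls $B(y,2r_N)$. Fix $\theta$ and one of the balls. The ball contributes only if $|\theta-y|\ge c_1w/2$, which we now assume. If $T_n$ lies in it and $n\le3N$, then the random walk $S_n-ny$ lies in $B(0,b)$, where $b=6N^{1/p}$.

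By Lemma 1 there is $\ell_0$, independent of $\theta$, such that
$$\mathbb P_\theta\Big(\sup_{j\ge\ell_0}|T_j-\theta|>c_1w/4\Big)\le\tfrac12 .$$
So, with probability at least $1/2$, the displacement of the walk after $j$ steps is at least $jc_1/4$ for all $j\ge\ell_0$. Put $\ell=\ell_0+\lceil8b/c_1\rceil+1$. After any visit to $B(0,b)$, there is probability at least $1/2$ that no visit occurs $\ell$ or more steps later. By the strong Markov property, the expected number of visits from any given visit onwards is at most $2\ell\le CN^{1/p}$.

Apply this at the first $n\in[N,3N]$ with $T_n\in B(y,2r_N)$ and $|T_n-\theta|>c_1w$. Such an $n$ exists with probability at most
$$q_N(\theta)=\mathbb P_\theta\Big(\max_{n\le3N}|S_n-n\theta|>c_1wN\Big).$$
Summing over the balls gives
$$A_N\le Cr_N^{-s}N^{1/p}E[wq_N(\theta)]=CN^{(s-\alpha(p))(1-1/p)}\,N^{p-1}E[wq_N(\theta)].$$
By Lemma 1, $\sum_NN^{p-1}q_N(\theta)$ is bounded uniformly in $\theta$. This proves (A.1). ∎

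For $s\ge0$ and $j\ge1$, let
$$K^{s,j}=\{\theta:|\theta|\le j,\ \Pi(B(\theta,r))\ge r^s/j\text{ for all }0<r\le1\}.$$
An $r$-separated subset of $K^{s,j}$ has at most $j(r/3)^{-s}$ points, so $K^{s,j}$ satisfies the covering condition of Lemma 2. The union of these sets over $j$ is the set where $\liminf_{r\downarrow0} r^{-s}\Pi(B(\theta,r))>0$.

In case (i), Jensen's inequality reduces us to $p=2$, and we take $K=B(0,j)$. In case (ii), take $K=K^{\alpha(p),j}$. In both cases $\sum_NA_N<\infty$, so $\mathbb P$-almost surely
$$\sum_N\sum_{n=N}^{3N}1\{T_n\in K_N\}\int_{|\theta'-T_n|>\delta}|\theta'-T_n|\,\Pi(d\theta'|T_n)<\infty .$$
On $\{\theta\in K\}$, the indicators are eventually all equal to one, by the strong law or by (F1). Hence $\limsup_n\int|\theta'-T_n|\,\Pi(d\theta'|T_n)\le\delta$ on this event. Since $T_n\to\theta$, letting $\delta\downarrow0$ and $j\to\infty$ proves (2.1).

Each pair $(\theta_{jn},T_n)$ has the law of $(\theta,T_n)$. The same argument therefore applies to the empirical distribution of the draws in place of $\Pi(\cdot|T_n)$. This proves the claim about $\hat\theta_{mn}$. ∎

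### Proof of Theorem 2

Choose $s'\in(\alpha(p),s)$. Then choose $\gamma\in(p,2)$ and $\kappa\in(1/2,1)$ such that
$$\eta:=\kappa+1/\gamma-\gamma+s'(1-1/p)>0. \tag{A.2}$$
This is possible because, at $\gamma=p$ and $\kappa=1$, the expression equals $(s'-\alpha(p))(1-1/p)$.

Let $Y,Z,V$ be independent given $\theta$, with the following laws.

- $Y$ takes values in $\{\lfloor\theta\rfloor,\lfloor\theta\rfloor+1\}$ and has mean $\theta$.
- $Z$ is integer-valued with $P(Z=j)\propto(1+|j|)^{-1-\gamma}$.
- $V$ is integer-valued with $P(V=j)=c_V|j|^{-1-1/\kappa}$ for $j\ne0$, where $c_V>0$ is small.

Let $W$ be $\sqrt2V$ minus the nearest integer. Then $W$ is symmetric and $|W|\le1/2$. The model is
$$x=Y+Z+1\{\theta\notin U\}\,W .$$
It has mean $\theta$ and uniformly bounded centred $p$th moments. All its laws live on the countable set $\mathbb Z+\sqrt2\,\mathbb Z$, so the elementary Bayes formula applies.

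For $\theta\in U$, the sum $S_n$ is always an integer. For $\theta\notin U$, it is an integer exactly when $V_1+\dots+V_n=0$. By (F4), this event has probability $u_n\asymp n^{-\kappa}$.

**Lemma 3.** *Let $0<h\le1$, and let $N_k\to\infty$ be any deterministic integers. Almost surely, for infinitely many $k$ there is $n\in[N_k,(1+h)N_k]$ with $V_1+\dots+V_n=0$.*

*Proof.* The expected number of zeros in the $k$th interval is at least $cN_k^{1-\kappa}$. Given that there is one, the expected number is at most $\sum_{0\le j\le N_k}u_j\le CN_k^{1-\kappa}$. Each sufficiently late interval thus contains a zero with probability at least $c/C$. The event in the lemma therefore has positive probability. By the Hewitt–Savage zero–one law it has probability one. ∎

Put $\psi(u)=(1+|u|)^{-\gamma}$.

**Lemma 4.** *Let $1<p<\gamma<2$ and $s'<s\le1$. For $\Pi$-almost every $\theta_0$ with $\overline D(\theta_0)\ge s$, there are infinitely many $N$ such that*
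$$\int(1+|\theta|)\,\psi\Big(\frac{\theta-t}{r}\Big)\Pi(d\theta)\le Cr_N^{s'}\quad\text{whenever }|t-\theta_0|\le r_N,\ 0<r\le r_N. \tag{A.3}$$
*For $\Pi$-almost every $\theta_0$ with $\underline D(\theta_0)\ge s$, this holds for all large $N$. The constant may depend on $\theta_0$.*

*Proof.* Partition the line into intervals $I$ of length $r_N$. For $\theta_0\in I$ we have $\Pi(B(\theta_0,r_N))\ge\Pi(I)$. Hence, for every $\theta$,
$$\int\frac{\psi((\theta-\theta_0)/r_N)}{\Pi(B(\theta_0,r_N))}\,\Pi(d\theta_0)\le\sum_I\sup_{\theta_0\in I}\psi\Big(\frac{\theta-\theta_0}{r_N}\Big)\le C .$$
Integrate over $\theta$, and apply Markov's inequality and the Borel–Cantelli lemma. For almost every $\theta_0$ and all large $N$,
$$\int\psi\Big(\frac{\theta-\theta_0}{r_N}\Big)\Pi(d\theta)\le(\log N)^2\,\Pi(B(\theta_0,r_N)).$$
The radii $r_N$ form a geometric sequence. The right side is therefore at most $r_N^{s'}$ infinitely often if $\overline D(\theta_0)\ge s$, and eventually if $\underline D(\theta_0)\ge s$. To finish, use
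$$\psi\Big(\frac{\theta-t}{r}\Big)\le4\psi\Big(\frac{\theta-\theta_0}{r_N}\Big),\qquad |\theta-\theta_0|\,\psi\Big(\frac{\theta-\theta_0}{r_N}\Big)\le r_N\le r_N^{s'}. \qquad ∎$$

We next bound the likelihood at an integer $z$. Put $S_n'=\sum_{i\le n}(Y_i+Z_i)$. Truncating the $Z_i$ at $u$ and applying Chebyshev's inequality gives, uniformly in $\theta$,
$$\mathbb P_\theta(|S_n'-n\theta|\ge u)\le Cnu^{-\gamma},\qquad u\ge1/2.$$

*Lower bound on $U$.* Fix $\delta>0$, and suppose that $\theta\in U$ and $\delta n\le|z-n\theta|\le n/\delta$. For $i\le n$, consider the event that
$$\max_{j\ne i}|Z_j|\le\delta n/4,\qquad |S_n'-Z_i-n\theta|\le\delta n/2,\qquad S_n'=z.$$
It forces $|Z_i|\ge\delta n/2$, so these $n$ events are disjoint. The first two conditions do not involve $Z_i$, and their probability tends to one uniformly. Given the other variables and these two conditions, the third has probability at least $cn^{-1-\gamma}$. Thus, for large $n$,
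$$\mathbb P_\theta(S_n=z)\ge cn^{-\gamma}. \tag{A.4}$$

*Upper bound off $U$.* Split $S_n'$ into two halves. If $S_n'=z$, one half deviates from its mean by at least $|z-n\theta|/2$, and the other must then take a prescribed value. By (F4) and the tail bound above,
$$\mathbb P_\theta(S_n'=z)\le Cn^{-1/\gamma}\psi\big((z-n\theta)/n^{1/\gamma}\big).$$
Hoeffding's inequality gives $P(|\sum_{i\le n}W_i|>n^{1/\gamma})\le Cn^{-10}$. Conditioning on the $V_i$, we obtain for $\theta\notin U$
$$\mathbb P_\theta(S_n=z)\le Cn^{-\kappa-1/\gamma}\,\psi\Big(\frac{\theta-z/n}{n^{1/\gamma-1}}\Big)+Cn^{-10}. \tag{A.5}$$

Now fix $\theta_0\notin U$ for which (A.3) holds along an infinite sequence of $N$. Choose a bounded subset $U_0$ of $U$ with positive prior mass and at positive distance from $\theta_0$. By Lemma 3 and (F1), $\mathbb P_{\theta_0}$-almost surely there are infinitely many $N$ in that sequence, and $n\in[N,2N]$, such that $S_n$ is an integer and $|T_n-\theta_0|\le r_N$.

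At these times $n^{1/\gamma-1}\le r_N$. Use (A.4) on $U_0$ in the denominator of Bayes' formula, and (A.3) and (A.5) in the numerator. This gives
$$\int_{U^c}(1+|\theta|)\,\Pi(d\theta|T_n)\le CN^{\gamma}\big(N^{-\kappa-1/\gamma}r_N^{s'}+N^{-10}\big)=C\big(N^{-\eta}+N^{\gamma-10}\big)\to0,$$
which proves (3.2).

If $U$ is a bounded interval, then $\operatorname{dist}(\cdot,U)$ is convex, and its posterior expectation tends to zero along this subsequence. Jensen's inequality gives the claim for $E[\theta|T_n]$. Together with Fatou's lemma, applied conditionally on the data, it gives the claim for $\hat\theta_{mn}$. ∎

### Proof of Corollary 1

The number $p^*(D)$ solves $\alpha(p)=D$, so the positive statements follow from Theorem 1.

Let $p<p^*(D)$. Choose $s\in(\alpha(p),D)$. The set $\{\overline D\ge s\}$ has positive prior mass. Take disjoint compact intervals around two distinct points of the support of $\Pi$. The set has positive mass outside at least one of these intervals. Apply Theorem 2 with that interval as $U$. ∎

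### Proof of Theorem 3

**Part (i).** Rescale so that $h_0=2$. For a fixed $\lambda\in(0,1)$ we can write
$$P_\theta=\lambda\,\mathrm{Unif}[t_\theta,t_\theta+2]+(1-\lambda)R_\theta .$$
The $t_\theta$ are bounded because $E_\theta|x_1|$ is bounded. Let $G_n$ be the event that at least one of the first $n$ observations comes from the uniform component. Given $\theta$, the law of $S_n$ restricted to $G_n$ has density
$$f_n(z;\theta)=\sum_{i<n}b_n(i)\int g_{n-i}(z-y)\,R_\theta^{*i}(dy),\qquad b_n(i)=\binom ni(1-\lambda)^i\lambda^{n-i}.$$
Here $g_l\le1$ is the density of a sum of $l$ of the uniform variables, taken continuous for $l\ge2$.

Put $H=\lfloor\sqrt N/\log N\rfloor$. The next lemma uses the familiar device of extracting a Bernoulli part from each summand (McDonald (1979)).

**Lemma 5.** *Fix $L>0$. For all large $N$ and all $\theta$,*
$$f_n(z;\theta)\le4f_{n'}(z';\theta)+N^{-10}$$
*whenever $n,n'\in[N,3N]$, $|n-n'|\le H$ and $|z-z'|\le LH$.*

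*Proof.* Terms with $b_n(i)\le N^{-12}$ contribute at most $3N^{-11}$. For the other terms, Hoeffding's inequality gives $i=(1-\lambda)n+O(\sqrt{N\log N})$. For $j$ between $n$ and $n'$ we then have
$$\frac{b_{j+1}(i)}{b_j(i)}=\frac{\lambda(j+1)}{j+1-i}=1+O\big(\sqrt{\log N/N}\big).$$
Since $H\sqrt{\log N/N}\to0$, it follows that $b_n(i)\le2b_{n'}(i)$ for large $N$.

For such $i$, put $l=n-i$, $l'=n'-i$ and $l_0=\min(l,l')$, so that $l_0\asymp N$. Let $g(x)=2^{-l_0}\binom{l_0}{\lfloor x\rfloor}$. This is the density of a $\mathrm{Bin}(l_0,1/2)$ variable plus an independent uniform variable on $[0,1]$. Taking ratios of successive binomial coefficients in the same way gives, for any fixed $L'$ and large $N$,
$$g(x)\le2g(x')+N^{-12}\qquad\text{if }|x-x'|\le L'H.$$

A uniform variable on $[0,2]$ is a fair Bernoulli variable plus an independent uniform variable on $[0,1]$. Therefore
$$g_l(x)=Eg(x-\zeta-\zeta_l),\qquad g_{l'}(x)=Eg(x-\zeta-\zeta_{l'}),$$
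with a common variable $\zeta$ and with $|\zeta_l|,|\zeta_{l'}|\le CH$. Thus $g_l(x)\le2g_{l'}(x')+N^{-12}$ for $|x-x'|\le LH$. Substituting both comparisons into the formula for $f_n$ proves the lemma. ∎

Define
$$F_n(z)=\int f_n(z;\theta)\,\Pi(d\theta),\qquad F_n^\delta(z)=\int_{|\theta-z/n|>\delta}f_n(z;\theta)\,\Pi(d\theta),\qquad Q_n^\delta=\frac{F_n^\delta(S_n)}{F_n(S_n)},$$
with $0/0=0$. Then
$$\mathbb P(|\theta-T_n|>\delta,\,G_n\,|\,T_n)=Q_n^\delta\,\mathbb P(G_n|T_n). \tag{A.6}$$
Since $\mathbb P(G_n^c)=(1-\lambda)^n$ is summable, $\mathbb P(G_n^c|T_n)\to0$ almost surely. Also, for every $R$,
$$\mathbb P\big(G_n,\ F_n(S_n)<n^{-4},\ |S_n|\le Rn\big)\le2Rn^{-3}.$$
Hence, almost surely, $F_n(S_n)\ge n^{-4}$ for all large $n$.

Fix $0\le s<\beta(p)$, $K=K^{s,j}$ and $\delta,\epsilon>0$. Let $\tau=\tau_N$ be the first $n\in[N,2N]$ such that
$$Q_n^{2\delta}>\epsilon,\qquad F_n(S_n)\ge n^{-4},\qquad\operatorname{dist}(T_n,K)\le r_N/2,$$
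with $\tau=\infty$ if there is none. Put $L=2\sup_\theta E_\theta|x_1|$. On $\{\tau<\infty\}$, given $\theta$ and the data up to $\tau$, Markov's inequality gives $\sum_{i=1}^H|x_{\tau+i}|\le LH$ with probability at least $1/2$.

Suppose that this event occurs, that $N$ is large, and that $\tau<n'\le\tau+H$. Then
$$|T_{n'}-T_\tau|\le CH/N\le\min(\delta,r_N/2).$$
Lemma 5, used in both directions, gives
$$F^\delta_{n'}(S_{n'})\ge\tfrac18F_\tau^{2\delta}(S_\tau),\qquad F_{n'}(S_{n'})\le5F_\tau(S_\tau).$$
The error terms are absorbed because $F_\tau(S_\tau)\geq(2N)^{-4}$ and $F_\tau^{2\delta}(S_\tau)\ge\epsilon(2N)^{-4}$. So $Q_{n'}^\delta>\epsilon/40$ and $T_{n'}\in K_N$ at all $H$ of these times. By Markov's inequality and (A.6),
$$\frac H2\,\mathbb P(\tau_N<\infty)\le\sum_{n=N}^{3N}\mathbb P\big(Q_n^\delta>\epsilon/40,\ T_n\in K_N\big)\le\frac{40}{\epsilon\delta}A_N+C(1-\lambda)^N .$$

Now $(\beta(p)-\alpha(p))(1-1/p)=1/2$. Lemma 2 therefore gives
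$$A_N/H\le CN^{(s-\beta(p))(1-1/p)}\log N,$$
which is summable over $N$. Thus $\tau_N=\infty$ for all large $N$, almost surely. By (F1), $\limsup_nQ_n^{2\delta}\le\epsilon$ almost surely on $\{\theta\in K\}$.

Let $\epsilon,\delta\downarrow0$ and use (A.6). Since $\theta$ is bounded, (2.1) holds for almost every $\theta_0\in K$. Countably many sets $K^{s,j}$ with $s<\beta(p)$ cover $\{\overline D<\beta(p)\}$, which proves (i).

**Parts (ii) and (iii).** Choose $s'\in(\beta(p),s)$, and then $\gamma\in(p,3/2)$ so close to $p$ that
$$\eta':=1/2-\gamma+1/\gamma+s'(1-1/p)>0 .$$
This is possible because at $\gamma=p$ the expression equals $(s'-\beta(p))(1-1/p)$.

Let $M_1=4$ and $M_{k+1}=2^{M_k^3}$. Let $J$ take each of the values $\pm M_k$ with probability $M_k^{-\gamma}$, and the value $0$ otherwise. Let $e$ be the sum of $J$ and an independent standard normal variable. Then $e$ is centred, has a finite $p$th moment, and has a positive $C^\infty$ density.

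For (iii), take $x=\theta+e$. For (ii), take $x=e$ if $\theta=0$, and otherwise let $x$ be $\theta$ plus a standard symmetric $\gamma$-stable variable. Both models satisfy the assumptions.

By symmetry, suppose that $\theta_0>0$. Let $n=n_k$ be the first time at which $S_n>M_k$. Then $n_k\sim M_k/\theta_0$ almost surely. By (F5), the event $S_{n_k}-M_k\le\sqrt{n_k}$ has probability tending to one. It therefore occurs for infinitely many $k$ almost surely. Consider such $k$, and put $z=S_{n_k}$.

Under $\theta=0$ and with this value of $n$, consider the event that one $J_i$ equals $M_k$, all the others are at most $M_{k-1}$ in modulus, and their sum is at most $2M_{k-1}\sqrt n$ in modulus. Since $nM_k^{-\gamma}\to0$, Chebyshev's inequality shows that this event has probability at least $nM_k^{-\gamma}/2$ for large $k$. The density of $S_n$ at $z$ under $\theta=0$ is thus at least
$$\tfrac12nM_k^{-\gamma}(2\pi n)^{-1/2}e^{-(2M_{k-1}+1)^2/2}=M_k^{1/2-\gamma-o(1)}. \tag{A.7}$$

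In case (iii), the density of $S_n$ has the form $q_n(z-n\theta)$ with $\int q_n=1$. Its integral against the bounded density part of the prior is at most $C/n$. The posterior odds of $\{0\}$ are therefore at least $M_k^{3/2-\gamma-o(1)}$, which tends to infinity.

In case (ii), for $\theta\neq0$ the stable density of $S_n$ is at most $Cn^{-1/\gamma}\psi((\theta-z/n)/n^{1/\gamma-1})$. Apply (F1) and Lemma 4 with $N=M_k$. For almost every $\theta_0$ with $\underline D(\theta_0)\geq s$, the integral of this bound against $\Pi$ is at most $CM_k^{-1/\gamma-s'(1-1/p)}$. By (A.7), the posterior odds are at least $M_k^{\eta'-o(1)}$, which again tends to infinity. ∎

### Proof of Theorem 4

**Part (i).** We may assume $\sigma>0$. Fix $a>\sqrt2$ and $\eta>0$ with $a^2>2+\eta$, and put $y_n=a\sigma\sqrt{n\log n}$. Integrating (F3) over $u\ge y_n$ gives
$$\frac1{y_n}E\big(|S_n-n\theta|-2\sigma\sqrt n-y_n\big)_+\le Cn^{-a^2/(2+\eta)}+\frac C{n\log^2n}.$$
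The right side is summable. The corresponding conditional expectations given $T_n$ therefore tend to zero almost surely. Hence
$$|E[\theta|T_n]-T_n|\le(1+o(1))\,y_n/n\qquad\text{almost surely.}$$
By the law of the iterated logarithm, $|T_n-\theta|=o(y_n/n)$. Let $a\downarrow\sqrt2$.

**Part (ii).** Choose $\kappa<1$ and $h\in(0,1]$ with $(1+h)(1-\epsilon)<\kappa$. Take $V$ and $W$ as in the proof of Theorem 2, with $P(V\ne0)\le\epsilon$. Let $j_1\ge4/\epsilon$ be an integer, and put $j_{k+1}=2^{10j_k}$ and $\rho_k=2^{-j_k}$. Define
$$U_k=\bigcup_{0\le i<1/\rho_k}\big[i\rho_k,(i+1/j_k)\rho_k\big],\qquad U=\bigcup_kU_k .$$
Then $\Pi(U)\le\epsilon$ and $\Pi(\bigcup_{l>k}U_l)\le2\rho_k^{10}$. The model is $x=Y+1\{\theta\notin U\}W$, with $Y$ Bernoulli with mean $\theta$. It has the stated range and variance.

Almost every $\theta_0\notin U$ has the following two properties.

- For all large $k$, its distance from $\bigcup_{l<k}U_l$ exceeds $\sqrt{\rho_k}$. Indeed, the exceptional sets have measure $O(\sqrt{\rho_k}/\rho_{k-1})$, which is summable.
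- For infinitely many $k$, the fractional part of $\theta_0/\rho_k$ lies in $[1/4,5/16)$. Indeed, these events depend on disjoint blocks of four binary digits.

Fix such a $\theta_0\in(0,1)$ and put $v=\theta_0(1-\theta_0)$. For $k$ as in the second property, write $\theta_0=i\rho_k+t$ with $\rho_k/4\le t\le\rho_k/3$. Choose integers $N_k$ with $N_kt^2\sim2v(1-\epsilon)\log N_k$.

By Lemma 3, almost surely there are infinitely many such $k$, and $n\in[N_k,(1+h)N_k]$, for which $S_n=z$ is an integer. Along these times $\rho_k=n^{-1/2+o(1)}$, and $T_n-\theta_0=o(t)$ by the law of the iterated logarithm. The number $\kappa_n=nt^2/(2v\log n)$ satisfies
$$1-\epsilon-o(1)\le\kappa_n\le(1+h)(1-\epsilon)+o(1).$$

For $\theta\in U$, the likelihood $\mathbb P_\theta(S_n=z)$ is binomial. The binomial likelihood is unimodal in $\theta$ with mode $T_n$. By Stirling's formula, uniformly over $|\theta-T_n|\le C\rho_k$, it equals
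$$n^{-1/2+o(1)}\exp\{-n(\theta-T_n)^2/(2v)\}.$$
We now compare the weights $\int_A\mathbb P_\theta(S_n=z)\,d\theta$ of four sets $A$ that cover $[0,1]$.

1. The interval $I=[i\rho_k,(i+1/j_k)\rho_k]$ has length $n^{-1/2+o(1)}$, which is also $o(t)$. Its weight is $n^{-1-\kappa_n+o(1)}$.
2. The rest of $U_1\cup\dots\cup U_k$ is at distance at least $(2-o(1))t$ from $T_n$. Its weight is at most $n^{-1/2-4\kappa_n+o(1)}$.
3. The set $\bigcup_{l>k}U_l$ has weight at most $n^{-5+o(1)}$.
4. The set $U^c$ has weight at most $u_n/(n+1)\le Cn^{-1-\kappa}$. To see this, condition on the $V_i$ and note that each binomial probability integrates to $1/(n+1)$. By Hoeffding's inequality, the part of $U^c$ with $|\theta-T_n|>n^{-1/2}\log n$ has weight at most $2e^{-(\log n)^2/2}$.

Since $\kappa_n>1/2$ eventually, sets 2 and 3 and the far part of set 4 together have posterior mass at most $n^{-1+o(1)}=o(t)$. The near part of set 4 has posterior mass at most $n^{-c}$ for some $c>0$, and it lies within $Cn^{-1/2}\log n$ of $I$. Therefore
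$$E[\theta|T_n]=\theta_0-t+o(t).$$
Finally, $t=\sqrt{2v\kappa_n\log n/n}$, so $\Lambda(\theta_0)\ge\sqrt{2(1-\epsilon)v}$. ∎
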